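# On the Testability of Stability in Feedback Models with Two Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Two variables that influence each other are usually assumed to settle at a stable equilibrium. With one instrument, this assumption leaves no trace on the observed distribution. We show that with an instrument for each variable it implies inequality constraints. These hold for arbitrary continuous response functions and arbitrary unobserved heterogeneity and, unlike the instrumental inequality, they can be violated by normal data. We then determine all the constraints when the instruments take finitely many values. The equilibria of a single unit are compatible with stability exactly when an explicit graph passes a polynomial-time test. For monotone instruments, the test reduces to a comparison of pairs. The resulting inequalities on densities are complete.

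Key words: feedback, instrumental variables, simultaneous equations, stability, testable implications.

## 1 INTRODUCTION

Pearl [1995] showed that the instrumental process $x=g(z,u)$, $y=h(x,u)$ constrains the observed distribution when $X$ is discrete, and he conjectured that it does not when $X$ is continuous. The discrete constraints have since been extended and completed [Bonet 2001, Kédagni & Mourifié 2020, Song et al. 2024]. The conjecture was proved by Gunsilius [2021], who also noted that continuity assumptions restore some testability by excluding jumps in the observed law.

Pearl's appendix ends with a remark that has drawn less attention. Suppose $Y$ acts back on $X$, as when a patient adjusts the dose to the symptoms. If the loop is stable, its equilibrium can be substituted for the equation of $X$, and the model is unchanged. Stability enters here as a premise that the data cannot question. Unique solvability plays a similar role in the general theory of cyclic causal models [Bongers et al. 2021].

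We ask whether the premise can be tested when each variable has an instrument of its own. This is the setting for which instruments were introduced, with one shifter for supply and another for demand [Wright 1928].

In a linear model with constant coefficients the answer is classical. The instruments identify the two slopes, and gradual adjustment is stable when their product is below one. This is an instance of Samuelson's [1941] correspondence principle, of which Echenique [2002] gave a global version for monotone systems. The linear reasoning fails once each unit has its own nonlinear equations. The two instrumental estimates are then at best weighted averages of slopes [Angrist et al. 2000], with different weights, and their product need not describe any unit.

There are also reasons to expect a negative answer. One is Pearl's conjecture. Another is the theorem of Brown and Shannon [2000] that local uniqueness and stability add nothing to the testable content of Walrasian equilibrium on finite data sets. Tests for multiple equilibria in games, such as that of de Paula and Tang [2012], rely on independence between the players' unobservables, which we do not assume.

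The answer is nevertheless positive, and it can be made exact. Section 2 derives a three-term inequality. Section 3 shows that the reasoning behind it can expose an arbitrarily small unstable subpopulation. Sections 4 and 5 contain the main results, which characterize the equilibria that a stable unit can exhibit, without and with monotone instruments. Section 6 turns these into a complete test for densities. We know of no earlier characterization of either kind.

## 2 THE FEEDBACK INEQUALITY

Let $X$ and $Y$ be real-valued. The *design* $D$ is the set of pairs $(z,w)$ for which the distribution $P(x,y|z,w)$ is given.

**Definition 1** (stable process) *A feedback process is a pair of equations*

$$x=g(z,y,u),\qquad y=h(w,x,u), \tag{1}$$

*where $U$ is an arbitrary unobserved variable independent of $(Z,W)$, the functions are measurable, $g$ is continuous in $y$, and $h$ is continuous in $x$. For a fixed unit $u$ we write $g_z(y)$ and $h_w(x)$. The process is stable if, for every unit and every $(z,w)\in D$, there is a number $x_{zw}$ such that*

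$$[\,g_z(h_w(x))-x\,]\,(x_{zw}-x)>0\quad\text{for all }x\ne x_{zw}. \tag{2}$$

*The unit's equilibrium is $e_{zw}=(x_{zw},y_{zw})$, where $y_{zw}=h_w(x_{zw})$. The process generates $P$ if $e_{zw}$ has distribution $P(x,y|z,w)$ for every $(z,w)\in D$.*

Condition (2) says that every solution of the gradual adjustment $\dot x=g_z(h_w(x))-x$ tends to $x_{zw}$. It is a weak form of global stability. If Eq. (1) has a unique solution, then $g_z(h_w(x))-x$ has constant sign on each side of it. Hence (2) holds whenever alternate updating of $x$ and $y$ converges to the same point from every start. For bounded $g_z$, it is *equivalent* to uniqueness of the solution. The functions constructed in Sections 4–6 are bounded, so the results there also describe the testable content of uniqueness for bounded responses.

Our first step separates the two functions in (2). At a point $p=(x,y)$, define the forces

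$$F_z(p)=g_z(y)-x,\qquad F_w(p)=h_w(x)-y .$$

For signs $\epsilon,\delta\in\{+,-\}$, define the punctured quadrant

$$Q_{zw}^{\epsilon\delta}=\{p:\ \epsilon(x_{zw}-x)\ge0,\ \delta(y_{zw}-y)\ge0\}\setminus\{e_{zw}\}.$$

**Lemma 1** *Continuous functions $g_z,h_w$ satisfy (2) with equilibrium $e_{zw}$ if and only if, for all signs $\epsilon,\delta$,*

$$\max(\epsilon F_z,\ \delta F_w)>0\quad\text{on }Q_{zw}^{\epsilon\delta}. \tag{3}$$

In words, away from equilibrium at least one variable is pushed toward its equilibrium value.

**Proof** Assume (2), and suppose (3) fails at $(x,y)$. After reflecting the axes we have

$$x\ge x_{zw},\quad y\ge y_{zw},\quad g_z(y)\ge x,\quad h_w(x)\ge y .$$

By the intermediate value theorem, $h_w(x')=y$ for some $x'\in[x_{zw},x]$. Then $g_z(h_w(x'))\ge x'$, so (2) forces $x'=x_{zw}$. Thus $y=y_{zw}$ and $x\le g_z(y_{zw})=x_{zw}$. The point is therefore $e_{zw}$, which was excluded.

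Conversely, assume (3). On the line $y=y_{zw}$ both signs $\delta$ are available, so $F_z$ has the sign of $x_{zw}-x$ there. Hence $g_z(y_{zw})=x_{zw}$, and likewise $h_w(x_{zw})=y_{zw}$. Applying (3) at $(x,h_w(x))$, where $F_w=0$, gives (2). □

**Theorem 1** *If $P$ is generated by a stable process and $(z,w),(z',w),(z,w')\in D$, then for all $a_1\le a_2$ and $b_1\le b_2$,*

$$\begin{aligned}
&P(X<a_1,\ Y<b_1\mid z,w)\\
&\quad+P(a_1\le X\le a_2,\ Y\ge b_2\mid z',w)\\
&\quad+P(X\ge a_2,\ b_1\le Y\le b_2\mid z,w')\ \le\ 2 .
\end{aligned} \tag{4}$$

*The same holds after reversing the sign of $X$, of $Y$, or of both.*

**Proof** The three terms are probabilities of three events concerning $U$. A unit belonging to all three would have

$$x_{zw}<x_{z'w}\le x_{zw'},\qquad y_{zw}<y_{zw'}\le y_{z'w}. \tag{5}$$

The point $p=(x_{z'w},y_{zw'})$ would then lie in $Q_{zw}^{--}$, with

$$F_z(p)=x_{zw'}-x_{z'w}\ge0,\qquad F_w(p)=y_{z'w}-y_{zw'}\ge0 .$$

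This contradicts Lemma 1. So each unit belongs to at most two of the events. □

We call (4) the *feedback inequality*.

## 3 INTERPRETATION AND CONSEQUENCES

In the forbidden pattern (5), each instrument has its larger effect in the wrong place. The change in $W$ moves $X$ at least as far as the change in $Z$ does, and the change in $Z$ moves $Y$ at least as far as the change in $W$ does. Continuous equations can produce this only by amplifying a displacement as it travels round the loop.

**Example 1** Let $X=z+2w+E_1$ and $Y=2z+w+E_2$, with independent $N(0,0.4^2)$ errors. Take $z=w=0$, $z'=w'=1$, $a_1=b_1=1/2$ and $a_2=b_2=3/2$. Let $q\approx0.894$ be the standard normal distribution function at $1.25$. The left side of (4) is $q^2+2q(2q-1)\approx2.21$. No stable process generates these normal densities.

More generally, let $D=\mathbb R^2$, and let $P_0$ be the distribution of

$$X=\alpha_1z+\alpha_2w+E_1,\qquad Y=\beta_1z+\beta_2w+E_2,$$

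where $\alpha_1\beta_2\neq0$ and $(E_1,E_2)$ has any fixed law. The two instrumental estimands are $\beta_1/\alpha_1$ and $\alpha_2/\beta_2$. Let $\kappa$ be their product.

**Corollary 1** *If $\kappa<1$, a stable process generates $P_0$. If $\kappa>1$, no stable process generates $\theta P_0+(1-\theta)P_1$, for any $\theta\in(0,1]$ and any $P_1(x,y|z,w)$.*

**Proof** Eliminating $w$ from the first equation and $z$ from the second gives a linear process in which $g_z\circ h_w$ has slope $\kappa$. It is stable if $\kappa<1$.

If $\kappa>1$, rescale the four variables, allowing sign changes, so that $P_0$ has $X=z+\sqrt\kappa\,w+E_1$ and $Y=\sqrt\kappa\,z+w+E_2$. Choose $M$ with $P(|E_1|\le M,|E_2|\le M)\ge1/2$, and choose $L>2M/\min(1,\sqrt\kappa-1)$. Consider the pairs $(z,w)=(iL,jL)$ with $1\le i,j\le n$.

Suppose a stable process generates the mixture. Say that a unit *fits* at $(i,j)$ if each coordinate of its equilibrium is within $M$ of the corresponding linear term. This has probability at least $\theta/2$, so some unit fits at $\theta n^2/2$ or more pairs.

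Ajtai and Szemerédi [1974] proved that, for fixed $\gamma>0$ and large $n$, every subset of $\{1,\dots,n\}^2$ of size at least $\gamma n^2$ contains three points $(i,j),(i+d,j),(i,j+d)$ with $d\ne0$. By the choice of $L$, the unit's equilibria at these points satisfy (5) or its reflection, which is impossible. □

The linear stability threshold thus remains valid against all nonlinear and heterogeneous explanations of such data.

The inequality becomes stronger when the direction of each instrument is known. Call a process *monotone* if $Z$ and $W$ are real-valued, $g$ is strictly increasing in $z$, and $h$ is strictly increasing in $w$. Nothing is assumed about the direction in which $X$ and $Y$ affect each other.

At the point $e_{z'w'}$, the forces $F_z$ and $F_w$ then have the signs of $z-z'$ and $w-w'$. For distinct pairs in $D$ it follows that $e_{z'w'}\ne e_{zw}$, and Lemma 1 gives

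$$(z-z')(x_{zw}-x_{z'w'})>0\quad\text{or}\quad(w-w')(y_{zw}-y_{z'w'})>0. \tag{6}$$

This is the *P-function* property, familiar from the theory of global invertibility [Gale & Nikaido 1965, Moré & Rheinboldt 1973]. For binary instruments it yields

$$P(X\le a,\ Y>b\mid 1,0)+P(X>a,\ Y\le b\mid 0,1)\le1\quad\text{for all }a,b, \tag{7}$$

since no unit can belong to both events.

Why does the continuum not erase these constraints, as it erases the instrumental inequality? Four features of Definition 1 are responsible, and each is needed.

**Proposition 1** *Let $D$ be finite. Every family of densities $f(x,y|z,w)$ can be generated if any one of the following changes is made:*

*(a) $W$ is constant;*

*(b) stability is dropped, and the observed point need only solve Eq. (1);*

*(c) continuity is dropped;*

*(d) $Y$ is two-dimensional.*

**Proof** We adapt Pearl's one-to-one generators. Let $U$ consist of independent draws $e_{zw}$ from the given densities. Almost surely no two coordinates coincide. All interpolation below is piecewise linear.

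(a) Let $g_z$ be the constant $x_{zw}$, and let $h_w$ interpolate $x_{zw}\mapsto y_{zw}$.

(b) Interpolate both $g_z$ and $h_w$ through the drawn points.

(c) Let $h_w$ send each $x_{zw}$ to $y_{zw}$ and take all its values in $S_w=\{y_{z'w}:(z',w)\in D\}$. These sets are disjoint, so we can put $g_z=x_{zw}$ on $S_w$. Then $g_z\circ h_w$ is the constant $x_{zw}$.

(d) Code the values of $W$ by distinct reals, and write $y=(y^1,y^2)$. Let $r$ interpolate $y^1_{zw}\mapsto y^2_{zw}-w$, let $k_w$ interpolate $x_{zw}\mapsto y^1_{zw}$, and let $m_z$ interpolate $w\mapsto x_{zw}$. Put

$$h_w(x)=\big(k_w(x),\ r(k_w(x))+w\big),\qquad g_z(y)=m_z\big(y^2-r(y^1)\big).$$

Again $g_z\circ h_w$ is the constant $x_{zw}$. □

In (c) and (d), the value of $Y$ tells the other equation which $w$ is in force. A continuous scalar response cannot do so when the outcomes for different $w$ interlace, because its range is an interval.

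## 4 WHAT A STABLE UNIT CAN DO

From now on $D$ is finite, and we consider only instrument values that occur in $D$.

**Definition 2** (admissible table) *A table is a family of points $e_{zw}\in\mathbb R^2$, $(z,w)\in D$. It is admissible if there are continuous functions $g_z,h_w$ satisfying (2) with these equilibria.*

Increasing homeomorphisms of the axes preserve (2). Admissibility therefore depends only on the *order type* of the table, that is, on the ranking of its $x$-values and of its $y$-values, ties included. Excluding (5) is not enough.

**Example 2** Let $e_{00}=(0,0)$, $e_{10}=(3,3)$, $e_{01}=(2,1)$ and $e_{11}=(1,2)$. Inspection of the four corners of the design shows that neither (5) nor a reflection of it occurs. Now $g_0(1)=2$, so Lemma 1 for $e_{00}$, at the point $(1,1)$, gives $h_0(1)<1$. Also $g_1(2)=1$, so Lemma 1 for $e_{10}$, at the point $(1,2)$, gives $h_0(1)>2$. The table is not admissible. Densities supported close to these four points satisfy every feedback inequality, yet no stable process generates them.

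The example passes information from one curve to another. We now build a graph that records all such deductions.

**Requirements** Rescale the table into the open unit square. A *direction* is a pair $l=(k,\epsilon)$, where $k$ is a value of $Z$ or of $W$ (the two sets being regarded as disjoint) and $\epsilon$ is a sign. Write $F_l=\epsilon F_k$ and $\bar l=(k,-\epsilon)$. A *requirement* $(l,m,Q)$ is the demand that

$$\max(F_l,F_m)>0\quad\text{on }Q\subseteq[0,1]^2 .$$

Whenever $(l,m,Q)$ is listed, so is $(m,l,Q)$. We use three kinds.

1. *Stability:* $l=(z,\epsilon)$, $m=(w,\delta)$ and $Q=Q^{\epsilon\delta}_{zw}\cap[0,1]^2$, for $(z,w)\in D$.
2. *Frame:* $l=m=(z,+)$ on the left side of the square, $(z,-)$ on the right, $(w,+)$ on the bottom, and $(w,-)$ on the top. These say that the functions take values in $(0,1)$.
3. *Order* (optional): $l=(z,-)$ and $m=(z',+)$ on the whole square, for $z<z'$, and likewise for $w<w'$. These say that $g_z<g_{z'}$ and $h_w<h_{w'}$.

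The numbers $0$, $1$ and $x_{zw}$ divide $[0,1]$ into single points and open intervals, which we call *columns*. The $y_{zw}$ define *rows* in the same way. A *cell* is the product of a column and a row. Each $Q$ is a union of cells, and it is closed except for the missing vertex $e_{zw}$ of a stability requirement.

**Definition 3** (deduction graph) *The nodes are the pairs $a=(l,c)$ of a direction and a cell. The opposite of $a$ is $\bar a=(\bar l,c)$. The arcs are the following, together with the mirror image $\bar a'\to\bar a$ of each arc $a\to a'$.*

- *Shift arcs: $((z,+),c)\to((z,+),c')$ if $c'$ is to the left of $c$ in the same row, and $((w,+),c)\to((w,+),c')$ if $c'$ is below $c$ in the same column.*
- *Switch arcs: $(\bar l,c)\to(m,c)$, for each requirement $(l,m,Q)$ and each cell $c\subseteq Q$.*
- *Limit arcs: $(\bar l,c)\to(m,b)$, whenever that switch arc lies on a directed cycle of shift and switch arcs, and $b\subseteq Q$ is a cell in the closure of $c$.*

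*The nodes $((z,\pm),\{e_{zw}\})$ and $((w,\pm),\{e_{zw}\})$ are anchors. The graph is consistent if no directed walk of positive length leads from an anchor to an anchor, and no node lies in the same strongly connected component as its opposite.*

Shift and switch arcs are the steps used in Example 2. Limit arcs express a further effect of continuity: a force caught in a cycle of deductions cannot change sign within its cell.

**Theorem 2** *A table is admissible if and only if its deduction graph, formed from the stability and frame requirements, is consistent. The graph has $O(|D|^3)$ nodes, and admissibility can be decided in polynomial time.*

For the proof, call a real function $v$ on the nodes *odd* if $v(\bar a)=-v(a)$. Say that $v$ *respects* an arc $a\to a'$ if $v(a)\ge0$ implies $v(a')>0$. An odd function that respects an arc also respects its mirror image.

**Observation** Let $v$ depend continuously on a parameter in a connected space, and let it always respect the arcs of a given directed cycle. If $v\ge0$ at one node of the cycle for one parameter, then $v>0$ on the whole cycle for every parameter. Indeed, the parameters for which $v>0$ on the whole cycle form an open set. It coincides with the closed set of parameters for which $v\ge0$ somewhere on the cycle.

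**Lemma 2** *With or without the order requirements, the following are equivalent.*

*(i) Some continuous functions $g_z,h_w$ on $[0,1]$ meet all the requirements.*

*(ii) Some odd function vanishes at the anchors and respects all arcs.*

*(iii) The deduction graph is consistent.*

**Proof** (i)⇒(ii). Choose a representative number in every column and every row. This gives a point $p_c$ in each cell $c$, and the space of choices is connected. Put $v(l,c)=F_l(p_c)$. For every choice, $v$ is odd and respects the shift and switch arcs. It vanishes at the anchors, by the second half of the proof of Lemma 1.

Fix one choice, and let $(\bar l,c)\to(m,b)$ be a limit arc with $v(\bar l,c)\ge0$. By the Observation, $F_l<0$ throughout $c$. Hence $F_l\le0$ on $b$, and the requirement gives $F_m>0$ on $b$.

(ii)⇒(iii). After the first step of a walk from an anchor, $v$ is positive, so the walk cannot reach an anchor. If $a$ and $\bar a$ lay in one component, one of them would have $v\ge0$, and then both would have $v>0$.

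(iii)⇒(i). *Step 1: values at the nodes.* Merge the anchors into one node, which is its own opposite. By consistency no cycle passes through it, so the other components are unchanged.

As in the algorithm of Aspvall et al. [1979] for 2-satisfiability, give the components distinct numbers in topological order. Let $n(a)$ be the number of the component of $a$, and put $\sigma(a)=n(a)-n(\bar a)$. The function $\sigma$ is odd. It is nondecreasing along arcs, and strictly increasing along arcs that lie on no cycle. By consistency it vanishes only at the anchors.

Define $\tau$ in the same way from the shift and switch arcs alone. Put $s=\operatorname{sign}\sigma+\eta\tau$, where $\eta>0$ and $\eta|\tau|<1$. Then $s$ has three properties:

- It is odd and vanishes exactly at the anchors.
- Along every arc $a\to a'$, $s(a)>0$ implies $s(a')>0$.
- It is nondecreasing along shift and switch arcs, and strictly increasing unless the arc lies on a cycle of such arcs.

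*Step 2: interpolation.* The centers of the cells form a rectangular grid. Let $\Phi_l$ be the piecewise bilinear function on the square that equals $s(l,c)$ at the center of $c$. For $p\in c$, the value $\Phi_l(p)$ is a weighted average of the numbers $s(l,b)$ over cells $b$ in the closure of $c$. The weights do not depend on $l$, and the weight of $c$ is positive.

We claim that $\max(\Phi_l,\Phi_m)>0$ on $Q$ for every requirement $(l,m,Q)$. Let $p\in c\subseteq Q$. A cell $b$ in the closure of $c$ is either contained in $Q$ or is its missing vertex. In the first case a switch arc gives $s(l,b)+s(m,b)\ge0$. In the second case both terms are zero.

If $s(l,c)+s(m,c)>0$, it follows that $\Phi_l(p)+\Phi_m(p)>0$. Otherwise the two switch arcs of this requirement at $c$ lie on cycles of shift and switch arcs. Their ends are then not anchors, so one of $s(l,c),s(m,c)$ is negative, say $s(l,c)$. The limit arcs leaving $(\bar l,c)$ give $s(m,b)>0$ for every $b\subseteq Q$ in the closure of $c$, including $c$ itself. Hence $\Phi_m(p)>0$, which proves the claim.

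*Step 3: curves.* Write $\Phi_z$ for $\Phi_{(z,+)}$. By the shift arcs it is nonincreasing in $x$. By the frame requirements it is positive at $x=0$ and negative at $x=1$. It remains to remove horizontal segments from its zero set.

Shift arcs at an anchor lie on no cycle. So at the level $y=y_{zw}$, the function $\Phi_z$ decreases strictly, from a positive to a negative value, across the two grid intervals adjacent to $x_{zw}$. By bilinearity this persists at nearby levels. Choose $\rho>0$ such that $\Phi_z(\cdot,y)$ has exactly one zero whenever $|y-y_{zw}|\le\rho$ for some $w$, and such that the analogous statement holds for every $\Phi_w$. Put

$$\Phi'_z(x,y)=\Phi_z(x,y)-\eta'x\,\max\Big(0,\ \min_{w:(z,w)\in D}|y-y_{zw}|-\rho\Big),$$

and define $\Phi'_w$ symmetrically.

Near $e_{zw}$, neither $\Phi_z$ nor $\Phi_w$ has changed. Outside such a neighborhood of its missing vertex, if it has one, each $Q$ is compact. Hence the claim of Step 2 remains true for $\Phi'$ when $\eta'>0$ is small.

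For every $y$, the function $\Phi'_z(\cdot,y)$ now has exactly one zero $g_z(y)\in(0,1)$, and it changes from positive to negative there. It follows that $g_z$ is continuous and that $g_z(y)-x$ has the sign of $\Phi'_z(x,y)$. Define $h_w$ likewise. These functions meet all the requirements. □

**Proof of Theorem 2** Suppose the table is admissible. Truncate the values of its functions to a closed subinterval of $(0,1)$ whose interior contains all the coordinates of the table. Truncation preserves (3), so (i) of Lemma 2 holds, and the graph is consistent.

Conversely, if the graph is consistent, take the functions given by Lemma 2 and extend them as constants on each side of $[0,1]$. Condition (2) holds on $[0,1]$ by the proof of Lemma 1. It holds elsewhere because $g_z$ takes values in $(0,1)$.

There are $O(|D|)$ directions and $O(|D|^2)$ cells. Finding the limit arcs and checking consistency are reachability computations. □

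## 5 MONOTONE INSTRUMENTS

Under monotonicity, chains of deductions reveal nothing beyond the comparison of pairs.

**Theorem 3** *A table consists of the equilibria of a monotone stable unit if and only if it satisfies (6) for all distinct pairs in $D$.*

Call two couples $(p,t)$ and $(p',t')$ in $\mathbb R^2\times\mathbb R^2$ *concordant* if $(p_i-p'_i)(t_i-t'_i)>0$ for $i=1$ or $i=2$. Condition (6) says that the *data couples* $(e_{zw},(z,w))$ are pairwise concordant.

We will twice use an elementary fact. If $S$ is connected, and an open subset of $S\times\mathbb R^k$ has a nonempty connected section over every point of $S$, then that subset is connected.

**Lemma 3** *Let $(p^j,t^j)$ be finitely many pairwise concordant couples, and let $p$ differ from every $p^j$. The set of $t$ for which $(p,t)$ is concordant with all of them is open, nonempty and connected.*

**Proof** The excluded values of $t$ form the union of the closed quadrants

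$$\{t:\ \epsilon(t_1-t_1^j)\ge0,\ \delta(t_2-t^j_2)\ge0\},$$

taken over all $j,\epsilon,\delta$ with $\epsilon(p^j_1-p_1)\ge0$ and $\delta(p^j_2-p_2)\ge0$. So the set is open.

Two of these quadrants that point in opposite directions are disjoint. For if they met, their indices $j,k$ would satisfy $(p^j_i-p^k_i)(t^j_i-t^k_i)\le0$ for both $i$. This forces $j=k$, and then $p^j=p$.

Call a vertical line *blocked* if all its points are excluded. A blocked line contains a point common to an upward and a downward quadrant. These are not opposite, so both point right or both point left. All vertical lines on that side are then blocked as well.

No line is blocked in both ways. To see this, suppose it had a point $q$ in a northeast and a southeast quadrant, and a point $q'$ in a northwest and a southwest quadrant. If $q'$ is not below $q$, the northeast quadrant meets the southwest one at $q'$. Otherwise the northwest quadrant meets the southeast one at $q$.

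The blocked abscissas thus form at most two disjoint closed half-lines, and the others form a nonempty open interval. Over each of these, the permitted points form a nonempty open interval. The set is therefore nonempty and connected. □

**Proof of Theorem 3** Necessity was shown in Section 3. For sufficiency we verify (ii) of Lemma 2, with the order requirements included.

Let $o=(\frac12,\frac12)$, and choose $N$ such that $N/2$ exceeds all the $|z|$ and $|w|$. Consider the *boundary couples* $(q,N(q-o))$, for $q$ on the boundary of the square. They are concordant with one another and with the data couples.

A *labeling* is a choice of representatives $p_c$, as in Lemma 2, together with a point $t(c)\in\mathbb R^2$ for each cell, such that:

- $t(\{e_{zw}\})=(z,w)$;
- $t(c)=N(p_c-o)$ for cells on the boundary of the square;
- the couples $(p_c,t(c))$ are pairwise concordant.

Choose the representatives first, and then the unprescribed labels one at a time. Concordance is an open condition, so Lemma 3 shows that the space of labelings is nonempty and connected. For each labeling put

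$$v((z,\epsilon),c)=\epsilon\,(z-t_1(c)),\qquad v((w,\delta),c)=\delta\,(w-t_2(c)).$$

This function is odd and vanishes at the anchors. Concordance makes $t_1$ strictly increasing along rows and $t_2$ strictly increasing along columns, so $v$ respects the shift arcs. It respects the switch arcs of the stability requirements by concordance with the data couples. It respects those of the frame requirements by the choice of $N$. It respects those of the order requirements because $\max(t_1-z,\,z'-t_1)>0$ when $z<z'$, and likewise for $w$.

Now fix a labeling and a limit arc $(\bar l,c)\to(m,b)$ with $b\ne c$ and $v(\bar l,c)\ge0$. By the Observation, $v(\bar l,c)>0$ for *every* labeling.

Move the representatives of the row and column of $c$ so that its point $p\in c$ tends to $p_b$, and give $c$ the label $t(b)+N(p-p_b)$. For $p$ close to $p_b$, this couple is concordant with all the other prescribed couples:

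- For data couples at points other than $p_b$, this follows from openness. For a data couple at $p_b$, it follows from the form of the label.
- If $b$ is not on the boundary of the square, the new boundary couples converge to old ones, and openness applies again.
- If $b$ is on the boundary, the label equals $N(p-o)$. It is then concordant with all other boundary couples, and it is the prescribed label if $c$ is on the boundary too.

By Lemma 3 these choices extend to a labeling, in which the value at $(\bar l,c)$ is positive. Letting $p\to p_b$ gives $v(\bar l,b)\ge0$ for the fixed labeling. The switch arc at $b$ then gives $v(m,b)>0$. Thus $v$ respects the limit arcs.

Lemma 2 now supplies strictly ordered functions $g_z$ and $h_w$, which we extend to $\mathbb R$ as in Theorem 2. □

## 6 FROM UNITS TO POPULATIONS

A population is a mixture of tables. This viewpoint is standard for discrete instrumental models [Balke & Pearl 1997] and for random utility [Kitamura & Stoye 2018]. Here the outcomes are continuous and the set of admissible tables is not closed. We show that tests based on finitely many cut points still lose nothing.

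A *step function* is a function on the plane that is constant on each rectangle determined by finitely many cuts of the two axes. For a family $\lambda=(\lambda_{zw})$ of step functions, put

$$B(\lambda)=\max_{e\ \text{admissible}}\ \sum_{(z,w)\in D}\lambda_{zw}(e_{zw}).$$

This number is computable. There are finitely many ways to rank the coordinates of a table among themselves and the cuts, and Theorem 2 decides which are admissible.

**Theorem 4** *Let $D$ be finite, and let each $P(x,y|z,w)$ have a density. Then*

$$\sum_{(z,w)\in D}E[\lambda_{zw}(X,Y)\mid z,w]\le B(\lambda)\quad\text{for all step functions }\lambda_{zw} \tag{8}$$

*if and only if these densities are $L^1$ limits of densities generated by stable processes. The same holds for monotone stable processes, with the maximum in $B$ taken over tables satisfying (6).*

**Proof** A stable process satisfies (8) unit by unit, and (8) passes to $L^1$ limits.

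For the converse, first note that every random admissible table arises from a stable process. Let $U$ be the table, and fix one set of functions for each admissible order type. Transport these functions to the table at hand by piecewise linear increasing homeomorphisms of the axes. Within an order type, the homeomorphisms can be chosen to depend continuously on the table, so the process is measurable.

Assume (8). Cut both axes at the multiples of $2^{-n}$ in $[-n,n]$. By the separating hyperplane theorem, there is a random admissible table $A_n$ whose entries give every resulting rectangle its correct probability. Each entry converges in distribution to the corresponding $P(x,y|z,w)$, so the sequence is tight. A subsequential limit $A$ has exactly the given marginals and lies almost surely in the closure of the admissible set.

Choose one table $r_1,\dots,r_K$ of each admissible order type. Let $J$ be the first index such that $A$ lies in the closure of the order type of $r_J$. Coordinates tied in $r_J$ are tied in $A$, and coordinates strictly ordered in $r_J$ are weakly ordered in the same way in $A$. So for every $\eta>0$, the table $A+\eta r_J$ has the order type of $r_J$ and is admissible.

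The value of $J$ splits the density of each entry of $A$ into $K$ integrable parts. Adding $\eta r_J$ translates each part. Translation is continuous in $L^1$, so the resulting densities converge to the given ones as $\eta\to0$.

The monotone case is identical, by Theorem 3. □

A violation of (8) involves finitely many cell probabilities, so it is detected with probability tending to one as the sample at each design point grows. When (8) holds, no test of the model has power exceeding its size against the given densities, at any sample size.

For one design the complete test has a closed form.

**Corollary 2** *Let $D=\{(1,0),(0,1)\}$. Two densities satisfy (7) if and only if they are $L^1$ limits of densities generated by monotone stable processes.*

**Proof** Necessity was shown in Section 3. By Theorem 3, the closure of the set of attainable tables is

$$C=\{x_{10}\ge x_{01}\ \text{or}\ y_{10}\le y_{01}\}.$$

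By Strassen's [1965] theorem, laws $\mu,\nu$ on $\mathbb R^2$ have a coupling concentrated on a closed set $C$ if $\mu(S)+\nu(T)\le1$ for all Borel sets $S,T$ with $S\times T$ disjoint from $C$. For such nonempty $S,T$ there are $a,b$ with $S\subseteq\{x\le a,\ y\ge b\}$ and $T\subseteq\{x\ge a,\ y\le b\}$. Lines have probability zero, so (7) supplies the coupling. Use it as $A$ in the proof of Theorem 4. □

**Pending questions** Three problems remain open.

1. Convergence of alternate updating is stronger than (2). All our inequalities apply under it, but what is the complete criterion?
2. We compute $B(\lambda)$ by enumerating order types. For the full design with two binary instruments, can (8) be reduced to a short explicit list?
3. What replaces Theorems 2 and 3 for loops of three or more instrumented variables?
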